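# The Sample-Complexity Exponent of Optimal Level-Wise Fusion in Balanced Binary Relay Trees at Almost Every False-Alarm Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a balanced binary relay tree with $N$ conditionally independent, identical binary sensors, in which all nodes of a level apply the same deterministic rule, AND or OR. Zhang, Chong, Pezeshki, Moran, and Howard asked for the best string of rules and for its advantage over the greedy string. For weak sensors, we determine the performance of the best string to first order in the exponent. Let a sensor send 1 with probability $p$ under one hypothesis and $p+\delta$ under the other. For almost every $p$, as $\delta\to0$, the least $N$ for which the two error probabilities can sum to at most $\varepsilon\le 1/4$ is $\delta^{-\kappa+o(1)}\ln^2(1/\varepsilon)$. The constant $\kappa\in(3.27,3.33)$ is given by a counting formula that does not involve $p$. It strictly exceeds the Valiant–Boppana exponent. For almost every $p$, the exponent increases strictly if any one finite pattern of rules is forbidden, or if the rules are chosen with a fixed lookahead. In particular, there are regimes in which the optimal error probability tends to $0$ while the greedy error probability tends to $1/2$.

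## I. Introduction

Consider a network of sensors that must decide between two hypotheses by passing one-bit messages to a fusion center. Each sensor is only slightly more informative than a coin. The designer chooses how the relays combine their messages, and would like to know how many sensors the best choice requires.

In the *parallel network*, identical sensor rules attain the optimal error exponent [2]. In *bounded-height trees* the error still decays exponentially, and simple strategies are nearly optimal [3].

In *unbounded-height trees* the decay is slower. Gubner, Chong, and Scharf [4] proved that the error in a balanced binary relay tree vanishes when every relay uses the unit-threshold likelihood-ratio test (ULRT). Zhang et al. [5] showed that its logarithm is of order $-\sqrt N$. Higher degrees and larger alphabets are treated in [6], [7]. In [1], Zhang, Chong, Pezeshki, Moran, and Howard posed the choice of one rule per level as a dynamic program, whose explicit solution has cost exponential in the height. They found that the greedy ULRT strategy is optimal for two levels but not for three. They also stated a $(1-e^{-1})$ guarantee for it, relative to strategies built from the pairs (AND, OR) and (OR, AND).

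The closest results on weak signals concern *probability amplification*. Put $\kappa_0=\ln 2/\ln(\sqrt5-1)=3.2705\ldots$. Valiant [8] showed that alternating AND and OR turns a gap $\delta$ into a constant gap with $O(\delta^{-\kappa_0})$ inputs, when the input probability is at the fixed point $(\sqrt5-1)/2$. Boppana [9] proved that no read-once AND/OR formula does better. A sensor that can randomize can move to this fixed point, but the model of [1] does not allow that. The same two maps describe polar codes on the erasure channel [10], where one studies the proportion of strings with a given behavior.

This paper addresses two questions left by [1]:

1. How many weak sensors does the globally optimal level-wise strategy need?
2. Can the greedy strategy, or any strategy with bounded lookahead, match it?

We answer both for almost every false-alarm rate. For the first, we attach to each string a threshold and a gain. A string of gain $Z$ is useful only within distance about $1/Z$ of its threshold, so about $Z$ such strings are needed to serve a typical sensor. We prove that this counting bound is attained. The difficulty is to show that the thresholds of the good strings do not cluster. The answer to the second question is no: these strategies need polynomially more sensors than the optimum.

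## II. Problem Formulation

The tree has height $h$ and $N=2^h$ sensors, which are independent given the hypothesis. Each sends 1 with probability $p$ under $H_0$ and $p+\delta$ under $H_1$, where $0<p<p+\delta<1$. All nodes at level $k$ use a rule $\lambda_k\in\mathcal Y=\{\mathcal A,\mathcal O\}$. The two rules transform the probability of the message 1 by
$$f_{\mathcal A}(x)=x^2,\qquad f_{\mathcal O}(x)=1-(1-x)^2 .$$

A *strategy* is a string $w=\lambda_1\cdots\lambda_h$, and $f_w=f_{\lambda_h}\circ\cdots\circ f_{\lambda_1}$. Let $p_k$ and $q_k$ be the images of $p$ and $p+\delta$ after $k$ levels. The Type I and Type II error probabilities are $\alpha_k=p_k$ and $\beta_k=1-q_k$, and the *gap* is $\delta_k=q_k-p_k$. With equal priors the total error probability is $(1-\delta_h)/2$. The objective maximized in [1] is $\delta_h-\delta$.

We use the following notions.

I. *Sample complexity*: $N^*(p,\delta,\varepsilon)$ is the least $2^h$ for which some $w\in\mathcal Y^h$ gives $\alpha_h+\beta_h\le\varepsilon$.

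II. *Lookahead*: At every level, an $m$-step lookahead strategy finds a string of length $m$ that maximizes the gap $m$ levels later, and applies its first rule. Ties are broken arbitrarily. The case $m=1$ is the greedy ULRT strategy.

III. *Threshold and gain*: The threshold of $w$ is $\theta_w=f_w^{-1}(1/2)$. Its gain is
$$s(w)=4\theta_w(1-\theta_w)f_w'(\theta_w).$$
This is the factor by which $w$ magnifies small differences of log-odds at its threshold.

IV. *Index*: For a family $\mathcal F$ of strings, $Z_h(\mathcal F)$ is the largest integer $Z\ge0$ such that at least $Z$ strings in $\mathcal F\cap\mathcal Y^h$ have gain at least $Z$. Put
$$\chi(\mathcal F)=\limsup_{h\to\infty}\frac1h\ln\max\{1,Z_h(\mathcal F)\}.$$
For the family of all strings we write $Z_h$ and $\chi$.

Below, $c$ and $C$ denote positive constants that may change from line to line. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. "Almost every" refers to Lebesgue measure unless another measure is named.

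## III. Main Results

### A. The Optimal Exponent

**Theorem 1.** *The limit*
$$\kappa=\lim_{h\to\infty}\frac{h}{\log_2 Z_h}$$
*exists, and $\kappa_0<\kappa<3.33$. For almost every $p\in(0,1)$ the following hold.*

*(a) As $h\to\infty$, uniformly in $\delta\in(0,1-p)$,*
$$\max_{w\in\mathcal Y^h}\delta_h=N^{o(1)}\min\{1,\delta N^{1/\kappa}\}.$$

*(b) As $\delta\to0$, uniformly in $\varepsilon\in(0,1/4]$,*
$$N^*(p,\delta,\varepsilon)=\delta^{-\kappa+o(1)}\ln^2(1/\varepsilon).$$

A strategy *avoids* a string $z$ if $z$ does not occur in it at consecutive levels.

**Theorem 2.** *For every nonempty string $z$ there is $\kappa_z>\kappa$ with the following property. For almost every $p$ there is $c>0$ such that, for all sufficiently small $\delta$ and all $\varepsilon\in(0,1/4]$, every strategy that avoids $z$ and attains $\alpha_h+\beta_h\le\varepsilon$ has*
$$N\ge c\,\delta^{-\kappa_z}\ln^2(1/\varepsilon).$$

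**Theorem 3.** *For every $m\ge1$ there is $\kappa_m>\kappa$ such that the bound of Theorem 2 holds for $m$-step lookahead strategies, with exponent $\kappa_m$. Moreover, let $\delta=N^{-t}$ with $1/\kappa_m<t<1/\kappa$. For almost every $p$, as $N\to\infty$, the optimal total error probability tends to $0$, while that of $m$-step lookahead tends to $1/2$.*

*Remark:* The comparison class in [1] avoids $\mathcal{AAA}$, so by Theorem 2 it loses a power of $1/\delta$. By Theorem 3, the greedy strategy guarantees no constant fraction of the optimal error reduction over all of $\mathcal Y^h$. An exceptional set of $p$ is unavoidable in Theorem 1, because alternation attains the exponent $\kappa_0$ at $p=(\sqrt5-1)/2$.

### B. Gains of Strategies

Let $L(x)=\ln\frac{x}{1-x}$ and $I=[-3,3]$. Define
$$g_w=L\circ f_w^{-1}\circ L^{-1},\qquad r_w=g_w'(0),\qquad \bar g_w=\frac{g_w-g_w(0)}{r_w}.$$
Then $g_{uv}=g_u\circ g_v$ and $r_w=1/s(w)$.

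**Lemma 1.**

*(a) Each $g_w$ extends to a univalent function on the strip $|\mathrm{Im}\,y|<\pi$. The functions $\bar g_w$ and $g_w''/g_w'$ are bounded on compact subsets of the strip, uniformly in $w$. On $\mathbb R$,*
$$|g_w''/g_w'|\le1. \tag{1}$$

*(b) On $\mathbb R$ we have $g_{\mathcal A}(y)>y>g_{\mathcal O}(y)$ and $1/2<g_\lambda'<1$. Hence prepending a rule multiplies the gain by a factor in $(1,2)$.*

*(c) For $w\in\mathcal Y^h$ there is a string $u$, whose length is $O(\log (h+1))$ and depends only on $h$, such that $g_{uw}(I)\subset[-2,2]$.*

*(d) Let $J=[-Y,Y]$ with $Y\ge3$. For each $x\in J$ and each $n$ there is $u\in\mathcal Y^n$ with $x\in g_u(J)$ and $|g_u(J)|\le Ce^{-cn}$. The constants depend only on $J$.*

*Proof.* (a) The maps $\sqrt x$ and $1-\sqrt{1-x}$ send $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ univalently into itself, and $L$ maps this domain conformally onto the strip. The uniform bounds follow from Koebe's distortion theorem. For (1), apply Bieberbach's inequality $|F''(0)|\le4|F'(0)|$ to $F(\zeta)=g_w\big(y+2\ln\frac{1+\zeta}{1-\zeta}\big)$ on the unit disc.

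(b) Use $\sqrt x>x$, the formula $g_{\mathcal A}'(L(x))=(1+\sqrt x)/2$, and the symmetry $g_{\mathcal O}(y)=-g_{\mathcal A}(-y)$.

(c) We have $2^{-h-1}\le\theta_w\le1-2^{-h-1}$. Repeatedly prepend $\mathcal A$ if the current threshold is below $1/2$, and $\mathcal O$ otherwise. Prepending $\mathcal A$ replaces the threshold by its square root. So after $O(\log(h+1))$ steps the threshold enters $[1/4,3/4]$, and it stays there. From then on, the image of $I$ has length at most 6 and meets $[-\ln3,\ln3]$. By (b), each further step shrinks it by a fixed factor.

(d) Start from $L^{-1}(x)$. Apply $\mathcal A$ when the current value is at least $1/2$, and $\mathcal O$ otherwise. The log-odds stay in $J$. Now use (b) along this trajectory, and then (1). ∎

Let $H$ be the binary entropy function in nats, and put
$$G_\lambda(x)=\frac{f_\lambda'(x)H(x)}{H(f_\lambda(x))},\qquad \chi_0=\ln(\sqrt5-1)=0.2119\ldots$$
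Then $G_{\mathcal O}(x)=G_{\mathcal A}(1-x)$, and both functions tend to 1 at $0$ and at $1$. Boppana's inequality [9], [11] states that $H(x^2)\ge\frac{1+\sqrt5}{2}xH(x)$ on $[0,1]$. The proof in [11] shows that equality holds only at $0$, $(\sqrt5-1)/2$, and $1$. Thus $G_{\mathcal A}\le e^{\chi_0}$, with equality only at $(\sqrt5-1)/2$.

Let $x_0=\theta_w,x_1,\dots,x_h=1/2$ be the trajectory of the threshold under $w$. Since $H(x)\ge4x(1-x)\ln2$, the chain rule gives
$$s(w)\le\prod_{i=1}^hG_{\lambda_i}(x_{i-1}). \tag{2}$$

**Lemma 2.** $\chi<\chi_0$.

*Proof.* By (2), $\chi\le\chi_0$. Call step $i$ irregular if $\lambda_i=\mathcal A$ and $x_i\ge1/2$, or if $\lambda_i=\mathcal O$ and $x_i<1/2$. An irregular step contributes a factor at most $e^{\chi_0-c}$ to (2). Reading backward from $x_h=1/2$ shows that $w$ is determined by its set of irregular steps. Strings of gain at least $e^{(\chi_0-o(1))h}$ have $o(h)$ irregular steps, so there are only $e^{o(h)}$ of them. Hence $\chi\ne\chi_0$. ∎

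### C. The Converse

**Proposition 1.** *Let $b>\chi(\mathcal F)$. For almost every $p$ the following hold, with constants independent of $h$, $w$, $\delta$, and $\varepsilon$.*

*(a) Every $w\in\mathcal F\cap\mathcal Y^h$ gives $\delta_h\lesssim\delta e^{bh}$.*

*(b) Fix $\gamma\in(0,1/2]$ and let $\delta$ be sufficiently small. Suppose that a strategy attains $\alpha_h+\beta_h\le\varepsilon\le1/4$, and that $\lambda_1\cdots\lambda_j\in\mathcal F$ whenever $\delta_0,\dots,\delta_{j-1}\le\gamma$. Then $N\gtrsim\delta^{-(\ln2)/b}\ln^2(1/\varepsilon)$.*

*Proof.* (a) Put $F_w=f_w\circ L^{-1}$. At $x=g_w(y)$ we have $F_w'(x)\le e^{-|y|}/g_w'(y)$. By (1), both $r_w$ and $|x-g_w(0)|$ are at most $e^{|y|}g_w'(y)$. Therefore
$$F_w'(x)\le\min\{s(w),\,1/|x-g_w(0)|\}.$$

For large $h$, at most $Z_h(\mathcal F)$ strings in $\mathcal F\cap\mathcal Y^h$ have gain at least $e^{bh}$. Moreover, $\sum_hZ_h(\mathcal F)e^{-bh}<\infty$. By the Borel–Cantelli lemma, for almost every $p$ and all large $h$, every such string satisfies $|L(p)-g_w(0)|\ge2e^{-bh}$.

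Thus $F_w'\le e^{bh}$ on $[L(p),L(p)+e^{-bh}]$ for all $w\in\mathcal F\cap\mathcal Y^h$. This proves (a) when $h$ is large and $\delta\le ce^{-bh}$. In the other cases, use $\delta_h\le\min\{1,2^h\delta\}$.

(b) Let $D_k=\int_{p_k}^{q_k}dx/H(x)$. Then $D_k\ge\delta_k$, and a change of variables gives
$$D_{k+1}\le D_k\sup_{[p_k,q_k]}G_{\lambda_{k+1}}\le2D_k.$$
Let $n+1$ be the first level at which $D_k>\gamma$. For small $\delta$ we have $0\le n<h$ and $\gamma/2\le D_n\le\gamma$.

Choose a compact interval $U\subset(0,1)$ that contains $p$ and outside which both functions $G_\lambda$ are at most $e^b$. Let $j\le n$ be the last level at which $[p_j,q_j]$ meets $U$. The integral of $1/H$ diverges at both endpoints and $D_j\le\gamma$, so $[p_j,q_j]$ lies in a fixed compact subset of $(0,1)$. By (a), $D_j\lesssim\delta_j\lesssim\delta e^{bj}$. Hence
$$\gamma/2\le D_n\le2e^{b(n-j)}D_j\lesssim\delta e^{bn},$$
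and $2^n\gtrsim\delta^{-(\ln2)/b}$.

For the remaining levels we use $S_k=\ln\alpha_k\ln\beta_k$, an analog of the length–width product of Moore and Shannon [12]. Each rule squares one error probability and increases the other, so $S_{k+1}\le2S_k$.

We claim that $S_n\lesssim1$. If $q_n\le1/2$, the bound $H(x)\le2x\ln(1/x)$ on $(0,1/2]$ gives $\ln(1/p_n)\le e^{2D_n}\ln(1/q_n)$. The claim follows because $\ln x\ln(1-x)$ is bounded. The case $p_n\ge1/2$ is symmetric. In the remaining case, $[p_n,q_n]$ contains $1/2$ and lies in a fixed compact subset of $(0,1)$.

Since $S_h\ge\ln^2(1/\varepsilon)$, we obtain $2^{h-n}\gtrsim\ln^2(1/\varepsilon)$. ∎

Proposition 1 also gives a numerical bound on $\chi$. For $p\in[1/4,3/4]$, the trajectory in the proof of Lemma 1(d) stays in $[1/4,3/4]$. With $V(x)=(x(1-x))^{0.725}$,
$$\frac{f_{\mathcal A}'(x)V(x)}{V(x^2)}=2x^{0.275}(1+x)^{-0.725}.$$
This function first increases and then decreases, and it exceeds $e^{0.2083}$ at $x=1/2$ and at $x=3/4$. The rule $\mathcal O$ is symmetric. So $f_w'(p)\gtrsim e^{0.2083h}$ along that trajectory. Letting $\delta\to0$ in Proposition 1(a), and using Lemma 2, we get
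$$0.2083\le\chi<\chi_0. \tag{3}$$

### D. Covering by Thresholds

We now show that sufficiently many strings of a given gain, when concatenated, cover a set of positive measure. Let $W\subset\mathcal Y^\ell$. We call its elements *blocks* and their concatenations *words*. Assume:

- **(W1)** Each $g_a$, $a\in W$, maps $I$ into $I$ and has $g_a'\le1/2$ on $I$. These maps have no common fixed point.
- **(W2)** For some $\sigma>0$, $|W|^{-1}\le(\min_Ig_a')^{1+\sigma}$ for all $a\in W$.

Let $\omega_1,\omega_2,\dots$ be independent uniform blocks, and let $\nu$ be the law of $\Pi(\omega)=\lim_n g_{\omega_1\cdots\omega_n}(0)$.

**Proposition 2.** *Under (W1) and (W2), $\nu$ is absolutely continuous.*

The transversality method [13] gives such conclusions for almost every member of a parametrized family, but our maps are fixed. We start instead from the following theorem, which extends Hochman's work [14].

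**Rapaport's theorem** [15, Theorem 1.2]. *Let finitely many real-analytic self-maps $g_a$ of a compact interval satisfy $0<|g_a'|<1$ and have no common fixed point. Suppose that, for some $c>0$ and infinitely many $n$, the maps of distinct words of length $n$ are at least $c^n$ apart in the supremum norm. Let $\nu$ be the stationary measure for positive weights $\pi_a$. Then, for $\nu$-almost every $y$,*
$$\lim_{t\to0}\frac{\ln\nu([y-t,y+t])}{\ln t}=\min\Big\{1,\ \frac{\sum_a\pi_a\ln\pi_a}{\sum_a\pi_a\int\ln|g_a'|\,d\nu}\Big\}.$$

To pass from dimension one to absolute continuity, we group the words into classes of approximate translates and show that the translations are spread out. We then average over a random dilation, as in Kaufman's proof of the projection theorem [16]. Combining dimension one with a second source of smoothing goes back to Shmerkin [17]. See [18] for related results on convolutions and projections of nonlinear fractal measures.

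In this subsection, constants may depend on $W$. For $w\in W^n$ put $\pi_w=|W|^{-n}$. On $I$ we have $2^{-\ell n}\le g_w'\le2^{-n}$ and $g_w'\asymp r_w$. Also $\pi_w\le r_w^{1+\sigma}$.

Let $\Lambda(t)$ be the set of words with $r_w\le t$ all of whose proper block prefixes $u$ have $r_u>t$. These words have $r_w\asymp t$ and $O(\ln(1/t))$ blocks, and $\nu=\sum_{w\in\Lambda(t)}\pi_w(g_w)_*\nu$.

For a nonzero real polynomial $P$ of degree at most $k$, where $k\ge1$, and intervals $J\subset J'$, Lagrange interpolation gives
$$\sup_{J'}|P|\le C_k(|J'|/|J|)^k\sup_J|P|. \tag{4}$$
Consequently,
$$\{y\in J':|P(y)|\le t\sup_{J'}|P|\}\ \text{consists of at most $k+1$ intervals of length}\ \lesssim t^{1/k}|J'|. \tag{5}$$

The first lemma establishes, for our maps, a separation property of the kind introduced by Bárány, Kolossváry, and Troscheit [19].

**Lemma 3.** *There are $k\ge1$ and $j_0$ such that the following hold whenever $u,\tilde u\in W^j$ have different last blocks.*

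*(a) On $I$, $|g_u-g_{\tilde u}|\asymp|P|$ for a real polynomial $P$ of degree at most $k$ with $\sup_I|P|\gtrsim r_u$.*

*(b) If $j\ge j_0$, then on $I$, $|g_u''/g_u'-g_{\tilde u}''/g_{\tilde u}'|\asymp|P|$ for a real polynomial $P$ of degree at most $k$ with $\sup_I|P|\gtrsim1$.*

*Proof.* We first show that
$$\sup_I|\bar g_u-\bar g_{\tilde u}|\ge c\quad\text{for all large }j. \tag{6}$$
Suppose that the left side tends to 0 along pairs $u_n,\tilde u_n$ of growing length. Let $u_{n,i}$ be $u_n$ with its last $i$ rules deleted, and put
$$E_{n,i}(\zeta)=f_{u_{n,i}}\big(L^{-1}(g_{u_n}(0)+r_{u_n}\zeta)\big).$$

Fix $m\ge i$ and write $u_n=vs$, where $s$ consists of the last $m$ blocks. By Koebe's one-quarter theorem, the image under $g_v$ of the unit disc about $g_s(0)$ contains the disc of radius $r_{u_n}/(4r_s)$ about $g_{u_n}(0)$. On that disc $f_v\circ L^{-1}$ is uniformly bounded, because $f_v\circ L^{-1}\circ g_v=L^{-1}$. We obtain $E_{n,i}$ by applying at most $m\ell$ further rules. So $E_{n,i}$ is bounded on $|\zeta|<2^{m-2}$, uniformly for large $n$.

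Pass to a subsequence along which, for each $i$, the $i$th rule from the end of $u_n$ is eventually a constant $\mu_i$, and $E_{n,i}$ converges to an entire function $E_i$. Then $E_{i-1}=f_{\mu_i}\circ E_i$. Each $E_i$ maps $\mathbb R$ into $[0,1]$, and each is nonconstant because $E_0'(0)=1/4$. Define $\tilde\mu_i$ and $\tilde E_i$ from $\tilde u_n$ in the same way.

We may assume that $\bar g_{u_n}$ and $\bar g_{\tilde u_n}$ have a common nonconstant limit $\bar g$. On $I$ we have $E_0\circ\bar g=L^{-1}=\tilde E_0\circ\bar g$, so $E_0=\tilde E_0$. Let $i\le\ell$ be the first index with $\mu_i\ne\tilde\mu_i$, say $\mu_i=\mathcal A$. Both rules are injective on $[0,1]$, so $E_{i-1}=\tilde E_{i-1}$. That is,
$$E_i^2=1-(1-\tilde E_i)^2. \tag{7}$$

Call a value *totally ramified* for a function if the derivative vanishes wherever that value is taken. By Nevanlinna's second main theorem, a nonconstant entire function has at most two finite totally ramified values [20, Chapter 2].

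Differentiating (7) shows that $-1$ is totally ramified for $E_i$. The equation $f_{\mu_{i+1}}(x)=-1$ has two simple roots, either $\pm\sqrt{-1}$ or $1\pm\sqrt2$. Both are therefore totally ramified for $E_{i+1}$. So is one of $0$ and $1$, since $E_{i+1}=f_{\mu_{i+2}}\circ E_{i+2}$. These are three distinct values, a contradiction. This proves (6).

Next let $R=\max\{r_u,r_{\tilde u},|g_u(0)-g_{\tilde u}(0)|\}$ and $X=(g_u-g_{\tilde u})/R$. These functions are locally uniformly bounded on the strip. If $\sup_I|X|\to0$ along a sequence, then $X(0)\to0$ and $X'(0)\to0$, and hence $\bar g_u-\bar g_{\tilde u}\to0$ on $I$. For unbounded $j$ this contradicts (6). For bounded $j$ it gives a pair with $g_u=g_{\tilde u}$, which contradicts (6) after a long common word is prepended. So $\sup_I|X|\gtrsim1$.

The function $X=g_u''/g_u'-g_{\tilde u}''/g_{\tilde u}'$ also satisfies $\sup_I|X|\gtrsim1$ for large $j$. Otherwise, integrating twice would contradict (6).

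In each case $X$ ranges over a locally bounded holomorphic family whose closure omits the zero function. Factor out the zeros of $X$ in a fixed compact neighborhood of $I$ in the strip that is symmetric about $\mathbb R$. By compactness and Hurwitz's theorem, their number is bounded, and the remaining factor has modulus $\asymp1$ on $I$. This proves both parts. ∎

The next lemma uses the passage from dimension to $L^q$ bounds for $q$ near 1, as in [21].

**Lemma 4.** *For every $\eta>0$ there is $c>0$ such that the following hold for small $r$.*

*(a) There are random variables $Y\sim\nu$ and $\tilde Y\in I$ with $|Y-\tilde Y|\le r$, such that the law of $\tilde Y$ is the sum of a measure with density at most $r^{-\eta}$ and a measure of mass at most $r^c$.*

*(b) If the $r$-neighborhood of a Borel set $B$ has Lebesgue measure at most $r^\eta$, then $\nu(B)\le r^c$.*

*Proof.* Write two distinct words of $W^n$ as $us$ and $\tilde us$, where $u,\tilde u$ have different last blocks. By Lemma 3(a) and (4), their maps are $\gtrsim r_ur_s^k\ge2^{-\ell kn}$ apart. By (W2) and Rapaport's theorem, $\nu$ has local dimension 1 at $\nu$-almost every point.

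For small $t$, let $\mathcal L F$ be the density of $\sum_{w\in\Lambda(t)}\pi_w(g_w)_*(F\,dx)$, where $F\ge0$ is defined on $I$. Put
$$M(y)=\max\{1,\ Ct^{-1}\nu([y-Ct,y+Ct])\}.$$
For a suitable $C$ independent of $t$, we have $\sup_{g_w(I)}\mathcal L1\le\inf_{g_w(I)}M$ for all $w\in\Lambda(t)$.

By dominated convergence, $\int\ln M\,d\nu=o(\ln(1/t))$. So we can fix a small $t$, and then a small $\theta>0$, such that $\int M^\theta d\nu\le t^{-\eta\theta/3}$. Hölder's inequality gives $(\mathcal LF)^{1+\theta}\le(\mathcal L1)^\theta\mathcal L(F^{1+\theta})$. Integrating,
$$\int(\mathcal LF)^{1+\theta}\le\Big(\sum_w\pi_w\inf_{g_w(I)}M^\theta\Big)\int F^{1+\theta}\le t^{-\eta\theta/3}\int F^{1+\theta}.$$

Let $n$ be least with $t^{n/2}\le r$, and let $w$ be the concatenation of $n$ independent words drawn from $\Lambda(t)$ with weights $\pi$. Apply $g_w$ to a $\nu$-distributed point to obtain $Y$, and to a uniform point of $I$ to obtain $\tilde Y$. Then $|Y-\tilde Y|\le6(e^3t)^n\le r$.

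The density $F$ of $\tilde Y$ satisfies $\int F^{1+\theta}\le t^{-n\eta\theta/3}\lesssim r^{-2\eta\theta/3}$. Hence its mass on $\{F>r^{-\eta}\}$ is $\lesssim r^{\eta\theta/3}$. This proves (a). Part (b) follows from (a) applied with $\eta/2$. ∎

The random dilation is supplied by an oscillatory estimate of Dolgopyat type [22].

**Lemma 5.** *For every large $T$ there is an integer $m$ with $\log_2T\le m\lesssim\ln T$ such that, for $v$ uniform in $W^m$, every word $u$, every $x\in I$, and every real $t$,*
$$\mathbb P\big(|\ln g_{uv}'(x)-t|\le1/T\big)\lesssim1/T.$$

*Proof.* Let $n=\lceil4\log_2T\rceil$ and let $C\le|b|\le T$, with $C$ large. For $e\in W^n$ define
$$\Phi_e(y)=\big|\mathbb E_{v\in W^n}\,g_{ev}'(y)^{\mathrm ib}\big|.$$
Then $\int_I\Phi_e^2=\mathbb E_{v,\tilde v}\int_I\exp(\mathrm ib\Theta)$, where $\Theta=\ln g_{ev}'-\ln g_{e\tilde v}'$.

Let $s$ be the longest common block suffix of $v$ and $\tilde v$. Except with probability $|b|^{-c}$, we have $r_s^{k+1}\ge|b|^{-1/8}$, and in particular $v\ne\tilde v$. Lemma 3(b) and (4) then give $|\Theta'|\asymp r_s|P\circ g_s|$, with supremum $\gtrsim|b|^{-1/8}$ on $I$. By (5), $|\Theta'|\gtrsim|b|^{-1/4}$ outside $k+1$ intervals of length $\lesssim|b|^{-1/(8k)}$. Since $|\Theta''|\lesssim1$, integration by parts bounds the integral over the rest of $I$ by $C|b|^{-1/2}$. Hence $\int_I\Phi_e^2\lesssim|b|^{-c}$ for some $c\le1$.

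By (1), $\Phi_e$ is $|b|$-Lipschitz. So the $b^{-2}$-neighborhood of $\{y\in I:\Phi_e(y)>|b|^{-c/4}\}$ has measure $\lesssim|b|^{-c/2}$. Lemma 4(b) gives $\int\Phi_e\,d\nu\lesssim|b|^{-c_1}$ for some $c_1\in(0,1]$. For $\tilde e$ uniform in $W^n$, the point $g_{\tilde e}(0)$ is within $O(T^{-4})$ of a $\nu$-distributed point. Thus
$$\mathbb E_{\tilde e}\,\Phi_e(g_{\tilde e}(0))\lesssim|b|^{-c_1}\quad\text{uniformly in }e. \tag{8}$$

Put $d=\lceil2/c_1\rceil$ and $m=(2d+1)n$. Write $v\in W^m$ as $e_0v_1e_1\cdots v_de_d$, with all pieces in $W^n$. By the chain rule and (1),
$$\ln g_{uv}'(x)=\ln g_u'(g_{e_0}(0))+\sum_{i=1}^d\ln g_{e_{i-1}v_i}'(g_{e_i}(0))+\ln g_{e_d}'(x)+O(T^{-4}).$$
Given $e_0,\dots,e_d$, the terms of the sum are independent. Apply (8) to $e_d,e_{d-1},\dots,e_1$ in turn. This gives
$$\big|\mathbb E\,g_{uv}'(x)^{\mathrm ib}\big|\le\mathbb E\prod_{i=1}^d\Phi_{e_{i-1}}(g_{e_i}(0))+O(T^{-3})\lesssim b^{-2}.$$
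The lemma follows from Esseen's inequality [23], which states that $\mathbb P(|X-t|\le1/T)\lesssim T^{-1}\int_{-T}^T|\mathbb E\exp(\mathrm ibX)|\,db$ for every real random variable $X$. ∎

We now fix the scales. Let $r$ be small and put $K=r^{-\gamma}$, where $\gamma>0$ will be chosen below. Take $m$ from Lemma 5 with $T=K^3$. There is $D$, independent of $\gamma$, such that $K^{-D}\le g_v'\le K^{-3}$ on $I$ for all $v\in W^m$. Put
$$\Delta=K^2r,\qquad\rho=K^{4D+5}r,\qquad m'=\lceil\log_2(\rho/r)\rceil.$$

The *label* of a word $w\in W^n$, $n>m'$, consists of $n$, its last $m'$ blocks, and the two integers $\lfloor g_w(0)/\Delta\rfloor$ and $\lfloor g_w(1)/\Delta\rfloor$. A *class* is the set of words in $\Lambda(\rho)$ with a given label. The number of nonempty classes is
$$\lesssim\ln(1/r)\,|W|^{m'}\Delta^{-1}(\rho/\Delta)\lesssim\ln(1/r)\,K^Cr^{-1},$$
with $C$ independent of $\gamma$. Fix $\gamma$ so small that, for small $r$, we have $\rho\le r^{1/2}$, every word of $\Lambda(\rho)$ has more than $m'$ blocks, and
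$$(\text{number of classes})\cdot\rho^{1+\sigma}\le r^{\sigma/2}. \tag{9}$$

If $w\in\Lambda(\rho)$ ends in $s\in W^{m'}$, then by (1), $g_w$ is an affine function of $g_s$ up to an error $O(r)$ in $C^1(I)$. Comparing values at 0 and 1, we find that two words $w,\tilde w$ of one class satisfy
$$\|g_w-g_{\tilde w}\|_{C^1(I)}\lesssim\Delta. \tag{10}$$
The next lemma shows that they are rarely closer than $\Delta/K$. Write $d(w,\tilde w)=\sup_I|g_w-g_{\tilde w}|$.

**Lemma 6.** *Draw $w\in\Lambda(\rho)$ with probability $\pi_w$, and draw $\tilde w$ uniformly from its class $\mathcal C(w)$. For small $r$, $\mathbb P(d(w,\tilde w)\le Kr)\le r^c$.*

*Proof.* Let $M=\lfloor K^{1/(2k)}\rfloor$. For $w\in\Lambda(\rho)\cap W^n$, consider the other words of $W^n$ with the same last $m'$ blocks. Let $n_1(w)$ and $n_2(w)$ count those within distance $Kr$ and $\Delta$ of $w$, respectively. We claim that, except with probability $r^c$,
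$$n_1(w)\lesssim M^{-1/2}n_2(w). \tag{11}$$

Fix $u\in W^j$ with $r_u>\rho$. For each $\tilde u\in W^j$ with a different last block, take $P$ from Lemma 3(a), scaled by a fixed constant so that $|P|\le|g_u-g_{\tilde u}|$. List the components of $\{y\in I:|P(y)|\le Kr\}$ that have length at least $r$. Combine these lists over $\tilde u$, keeping repetitions. By (5), each $\tilde u$ contributes at most $k+1$ intervals, each of length $\lesssim(Kr/\rho)^{1/k}\le1/M$.

Say that a listed interval has *size* $t$ if $t$ is a power of two and its length is in $(t/2,t]$. For each size $t$, tile $\mathbb R$ by half-open cells of length $t$, and arrange them in groups of $M$ consecutive cells. Call a cell *crowded* if it meets more than a fraction $M^{-1/2}$ of the listed intervals of size $t$ that meet its group.

Each such interval meets at most two cells, so a group has at most $2M^{1/2}$ crowded cells. The groups that meet $I$ have total length $O(1)$, and there are $O(\ln(1/r))$ sizes. Let $B_u$ be the union of all crowded cells. Its $r$-neighborhood has measure $\lesssim M^{-1/2}\ln(1/r)$, so $\nu(B_u)\le r^c$ by Lemma 4(b).

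Realize $w$ as the prefix $\omega_1\cdots\omega_n$ of the random sequence $\omega$. For each fixed $j$, the point $y_j=\Pi(\omega_{j+1}\omega_{j+2}\cdots)$ has law $\nu$ and is independent of $\omega_1\cdots\omega_j$. By a union bound, except with probability $r^c$, we have $y_j\notin B_{\omega_1\cdots\omega_j}$ for all $1\le j<n$. Assume this event.

Fix $j\le n-m'$ and write $w=us$ with $u\in W^j$. The interval $g_s(I)$ contains $y_j$, and its length is $\gtrsim\rho$ and hence exceeds $r$. Suppose that $\tilde us$ last differs from $w$ at block $j$ and is within distance $Kr$ of $w$. Then $g_s(I)$ lies in a listed interval of $\tilde u$, of some size $t\ge|g_s(I)|$.

For each such size, the cell of $y_j$ is not crowded. So the number of listed intervals of size $t$ that contain $y_j$ is at most $M^{-1/2}$ times the number that meet the group of $y_j$.

Conversely, let $J$ be a listed interval of size $t\ge|g_s(I)|$ that meets this group, and let $\hat u$ be the word that contributed it. Then $J$ and $g_s(I)$ lie in a common interval of length $\lesssim M|J|$. By (4), $d(w,\hat us)\lesssim M^kKr\le K^{3/2}r$. Hence $d(w,\hat us)\le\Delta$ for small $r$. Each $\hat u$ is counted at most $k+1$ times. Summing over $t$ and $j$ proves (11).

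By (11), the probability in the lemma is at most
$$r^c+\sum_{w\in\Lambda(\rho)}\frac{\pi_w}{|\mathcal C(w)|}+CM^{-1/2}\sum_{w\in\Lambda(\rho)}\frac{\pi_w\,n_2(w)}{|\mathcal C(w)|}.$$
The first sum is at most $r^{\sigma/2}$ by (9). A word counted by $n_2(w)$ has one of nine labels, obtained by changing the last two entries of the label of $w$ by at most one. So the classes with a given $n$ contribute at most 9 to the second sum, and that sum is $O(\ln(1/r))$. ∎

*Proof of Proposition 2.* Let $\psi$ be smooth and supported in $[-1,1]$, with integral zero. Put $\psi_r(x)=r^{-1}\psi(x/r)$. We show that, for small $r$,
$$\|\psi_r*\nu\|_1\le r^c. \tag{12}$$
This suffices. Take $\psi=\phi_{1/2}-\phi$, where $\phi$ is a smooth probability density supported in $[-1,1]$. Then (12) shows that $\phi_{2^{-n}}*\nu$ is Cauchy in $L^1$, and its limit is a density for $\nu$.

The measure $\nu$ is the law of $g_{wev}(Y)$. Here $w$ is drawn from $\Lambda(\rho)$, the words $e,v$ are uniform in $W^m$, and $Y\sim\nu$, all independently. Choose a representative $w_0$ in each class $\mathcal C$. Given $\mathcal C$ and $e$, let $\vartheta$ be the law of
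$$\tau_w=g_{we}(0)-g_{w_0e}(0),\qquad w\text{ uniform in }\mathcal C.$$
By (10), $|\tau_w|\lesssim\Delta$. Put
$$\Xi=\iint\exp(-|\tau-\tilde\tau|/r)\,d\vartheta(\tau)\,d\vartheta(\tilde\tau).$$

Suppose that $w,\tilde w\in\mathcal C$ and $d(w,\tilde w)>Kr$. Let $s$ be their longest common block suffix, and apply Lemma 3(a) and (5) on $g_s(I)$. They give $|g_w-g_{\tilde w}|\ge K^{1/2}r$ on $I$, outside $k+1$ intervals of length $\lesssim K^{-1/(2k)}$. The point $g_e(0)$ is within $O(K^{-3})$ of a $\nu$-distributed point. By Lemma 4(b), it falls in these intervals with probability at most $r^c$. Together with Lemma 6, this yields $c_2\in(0,\gamma]$ such that
$$\mathbb E_{\mathcal C,e}\,\Xi\le r^{c_2}. \tag{13}$$

Moving a unit mass by a distance $t$ changes its convolution with $\psi_r$ by $O(t/r)$ in $L^1$. Apply Lemma 4(a) with $\eta=c_2/4$. Replacing $Y$ by $\tilde Y$ costs $O(\rho)$ in (12), and discarding the exceptional part of the law of $\tilde Y$ costs $O(r^c)$.

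Cut $I$ into equal intervals $Q$ of length $|Q|\asymp K^{-2D-3}$, with centers $x_Q$. Let $\mu_Q$ be the restriction to $Q$ of the remaining measure, whose density is at most $r^{-\eta}$. For $w\in\mathcal C$ and $x\in Q$,
$$g_{wev}(x)=g_{w_0ev}(x_Q)+\tau_w+A(x-x_Q)+O(r/K),\qquad A=g_{w_0ev}'(x_Q).$$
Indeed, by (10), $g_w-g_{w_0}$ varies by $O(\Delta K^{-3})$ on $g_e(I)$. By (1), the Taylor remainder is $O(\rho|Q|^2)$. Both errors are $O(r/K)$. Therefore
$$\|\psi_r*\nu\|_1\lesssim r^c+\sum_Q\mathbb E_{\mathcal C,e,v}\|\psi_r*\vartheta*\mu_Q^A\|_1, \tag{14}$$
where $\mu_Q^A$ is the image of $\mu_Q$ under $x\mapsto Ax$.

We have $A|Q|\gtrsim\rho K^{-2D}K^{-2D-3}=\Delta$. So the convolution in (14) is supported on an interval of length $O(A|Q|)$. Put $\Gamma(\xi)=|\hat\psi(r\xi)\hat\vartheta(\xi)|^2$, an even function that does not depend on $v$. The Cauchy–Schwarz inequality and Plancherel's theorem give
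$$\|\psi_r*\vartheta*\mu_Q^A\|_1^2\lesssim|Q|\int\Gamma(\zeta/A)\,|\hat\mu_Q(\zeta)|^2\,d\zeta. \tag{15}$$

Fix $\mathcal C$, $e$, and $\zeta\neq0$. By Lemma 5, $\ln|\zeta/A|$ falls in each interval of length $1/T$ with probability $O(1/T)$. On each such interval, bound the function $t\mapsto\Gamma(\exp t)$ by its mean plus its total variation. This gives
$$\mathbb E_v\,\Gamma(\zeta/A)\lesssim\int_0^\infty\Big(\frac{\Gamma(\xi)}{\xi}+\frac{|\Gamma'(\xi)|}{T}\Big)d\xi.$$

Since $|\hat\psi(x)|^2\lesssim|x|/(1+x^2)$, the first term contributes
$$\lesssim\int_{\mathbb R}\frac{r\,|\hat\vartheta(\xi)|^2}{1+r^2\xi^2}\,d\xi=\pi\,\Xi.$$
Since $|\Gamma'(\xi)|\lesssim\Delta|\hat\psi(r\xi)|$, the second contributes $\lesssim\Delta/(rT)=1/K$.

Finally, $\int|\hat\mu_Q|^2\lesssim r^{-2\eta}|Q|$. By (13), (15), and Jensen's inequality, each term of the sum in (14) is
$$\lesssim|Q|\,r^{-\eta}(r^{c_2}+1/K)^{1/2}\lesssim|Q|\,r^{c_2/4}.$$
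Summing over $Q$ proves (12). ∎

### E. Achievability

*Proof of Theorem 1.* We first build a set of blocks. Fix a small $\eta>0$, and take a large $n$ with $Z_n\ge e^{(\chi-\eta)n}$. Start with $Z_n$ strings of length $n$ and gain at least $Z_n$. Prepend to them all strings of length $t=\lceil3\eta n/\ln2\rceil$. By Lemma 1(b), this produces at least $e^{(\chi+2\eta)n}$ strings of gain at least $e^{(\chi-\eta)n}$.

By (3), $\chi<(\ln2)/3$, so $Z_{n+t}+1\le e^{(\chi+\eta)n}$ for large $n$. At most $Z_{n+t}$ of our strings therefore have gain above $e^{(\chi+\eta)n}$. Discard them; at least half remain.

Extend each remaining string by Lemma 1(c), and then prepend each of $\mathcal A$ and $\mathcal O$. Let $W$ be the resulting set. Its strings have a common length $\ell\le(1+5\eta)n$, and
$$|W|\ge e^{(\chi+2\eta)n},\qquad n^{-C}e^{-(\chi+\eta)n}\le g_a'\le e^3e^{-(\chi-\eta)n}\quad\text{on }I.$$
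Each $g_a$ maps $I$ into $I$, because $|g_\lambda(0)|<1$ and $g_\lambda'<1$. There is no common fixed point, because $g_{\mathcal Aw}>g_{\mathcal Ow}$ everywhere. Thus, for large $n$, (W1) and (W2) hold with $\sigma=\eta$. With $b=\chi-3\eta$, we also have
$$|W|\ge e^{b\ell},\qquad g_a'\le e^{-b\ell}\quad\text{on }I. \tag{16}$$

Concatenating blocks gives $Z_{j\ell}\ge\lfloor e^{bj\ell}\rfloor$, and $Z_h$ is nondecreasing by Lemma 1(b). Since $\eta$ is arbitrary, $h^{-1}\ln Z_h\to\chi$. So $\kappa=(\ln2)/\chi$ exists, and (3) gives $\kappa_0<\kappa<3.33$.

By Proposition 2, the compact set $E=\Pi(W^{\mathbb N})\subset I$ has positive Lebesgue measure. Let $E^*$ be the union of the sets $g_u(E)$ over all finite strings $u$. By Lemma 1(d) and (1), every real $x$ lies in arbitrarily short intervals of which $E^*$ occupies a fraction bounded below. By the Lebesgue density theorem, the complement of $E^*$ is null.

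Suppose that $L(p)\in E^*$. Then there is an infinite string whose prefix $w$ of each length $h$ satisfies
$$|L(p_h)|\le C,\qquad r_w\le Ce^{-bh},$$
with $C$ independent of $h$. This follows from (16) at block boundaries, and hence at all levels. Since $L(p+\delta)-L(p)\ge4\delta$, inequality (1) gives
$$L(q_h)\ge L(p_h)+c\min\{1,\delta e^{bh}\}. \tag{17}$$
Thus $\delta_h\gtrsim\min\{1,\delta e^{bh}\}$. Let $\eta\to0$ along a sequence. Together with Proposition 1(a), this proves (a).

For (b), follow the same string for $\lceil b^{-1}\ln(1/\delta)\rceil$ levels. By (17), the interval $[L(p_h),L(q_h)]$ then contains an interval of fixed length, located in a fixed compact set. Apply Lemma 1(d) to its midpoint. After a bounded number of further levels, the log-odds interval contains $I$, so both error probabilities are below $1/8$.

From then on, alternate the two rules. Each pair $\mathcal{AO}$ replaces $4\max\{\alpha,\beta\}$ by at most its square. After $i$ pairs, $\alpha+\beta\le2^{-2^i}$, and $N$ has been multiplied by $4^i$. Hence
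$$N^*(p,\delta,\varepsilon)\lesssim\delta^{-(\ln2)/b}\ln^2(1/\varepsilon).$$
Let $\eta\to0$ along a sequence again. The matching lower bound is Proposition 1(b), applied to the family of all strings. ∎

### F. Forbidden Patterns and Lookahead Strategies

The idea is that rare insertions of a forbidden pattern increase the number of strings by much more than they reduce the gain. The surplus can be exchanged for gain by adding a stretch of alternating rules.

*Proof of Theorem 2.* Let $\mathcal F_z$ be the family of strings that avoid $z$. It suffices to show that $\chi(\mathcal F_z)<\chi$. We can then take $b$ between these two numbers, put $\kappa_z=(\ln2)/b$, and apply Proposition 1(b).

Suppose instead that, along a sequence of heights $h$, there are $e^{(\chi-o(1))h}$ strings in $\mathcal F_z\cap\mathcal Y^h$ with gain at least $e^{(\chi-o(1))h}$. For such a string let $y_i=L(x_i)$, with $x_i$ as in (2). Thus $y_h=0$ and $y_{i-1}=g_{\lambda_i}(y_i)$.

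Choose $Y$ so that the $i$th factor in (2) is at most $e^{0.1}$ whenever $|y_i|>Y$. Call $i\ge1$ a *visit* if $|y_i|\le Y$. By (2) and (3), there are at least $h/3$ visits.

Choose $c_3>0$ such that $g_\lambda'\le1-c_3$ on $[-Y-1,Y+1]$ for both rules. Put $C_z=\sup_{|y|\le Y}|g_z(y)-y|$, and choose a positive integer $R\ge C_z/c_3$. Mark every $R$th visit. For a small $\eta>0$, select $n=\lfloor\eta h\rfloor$ marked indices $i$, and insert a copy of $z$ immediately after each selected $\lambda_i$.

To bound the new gain, compare the old and new trajectories, both run backward from 0. An original rule never increases their distance. At a visit it reduces the distance by at least $c_3$ if the distance is at least 1. An inserted copy of $z$ adds at most $C_z$. So the distance is at most 1 before each insertion, and at most $1+C_z$ throughout. Apply (1) to each original segment, and use $g_z'\le1$. The gain falls by a factor of at most $e^{(1+C_z)n}$.

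To count the new strings, note that each old string allows at least $(4R\eta)^{-n}$ selections. In a new string, every occurrence of $z$ overlaps an inserted copy, so there are at most $2|z|n$ occurrences. The inserted copies form a subset of these occurrences, and this subset determines the old string and the selection. Thus each new string arises at most $4^{|z|n}$ times.

Finally, extend each new string by Lemma 1(c) and prepend $(\mathcal{AO})^{Bn}$, where $B$ is a positive integer. The map $g_{\mathcal{AO}}$ has a fixed point in $I$ with derivative $e^{-2\chi_0}$. By (1), this step multiplies the gain by at least $ce^{2\chi_0Bn}$. The resulting strings have length $h'=h+(|z|+2B)n+o(h)$, and
$$\ln(\text{gain})\ge\chi h'+n\big[2B(\chi_0-\chi)-\chi|z|-1-C_z\big]-o(h),$$
$$\ln(\text{number of strings})\ge\chi h'+n\Big[\ln\frac1{4R\eta}-|z|\ln4-\chi(|z|+2B)\Big]-o(h).$$

By Lemma 2 we can choose $B$ so that the first bracket is at least 1. Then choose $\eta$ so that the second is at least 1. This gives $\ln Z_{h'}\ge\chi h'+\eta h-o(h)$, which contradicts the definition of $\chi$. ∎

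*Proof of Theorem 3.* Put $\eta=2^{-m-1}$. On $[0,\eta]$, the derivative of $f_{\mathcal O^m}$ is at least $2^{m-1}$. Any other string of length $m$ has derivative at most $2^{m-2}$ there, because its first $\mathcal A$ acts on a value of at most $1/4$. So the lookahead strategy chooses $\mathcal O$ whenever $q_j\le\eta$. By symmetry, it chooses $\mathcal A$ whenever $p_j\ge1-\eta$.

Suppose that it chooses $\mathcal O$ at a state with gap at most $\gamma=\eta/2$. Then $q_j<1-\eta/2$, so $q_{j+1}\le1-\eta^2/4$. Choose $R$ with $(1-\eta^2/4)^{2^R}\le\eta$. At most $R$ consecutive rules $\mathcal A$ can follow. Hence the strategy avoids $z=\mathcal{OA}^{R+1}$ until the gap exceeds $\gamma$.

Take $b$ with $\chi(\mathcal F_z)<b<\chi$, and put $\kappa_m=(\ln2)/b$. Proposition 1(b) gives the first assertion.

Now let $\delta=N^{-t}$. By Proposition 1(a) and induction on the level, all gaps of the lookahead strategy are at most $CN^{1/\kappa_m-t}$, which tends to 0. So its total error probability tends to $1/2$.

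For each fixed $\varepsilon\le1/4$, Theorem 1(b) gives $N^*=N^{t\kappa+o(1)}\le N$ for large $N$. The remaining levels can be filled with greedy steps, which multiply the gap by $\max\{p_j+q_j,\,2-p_j-q_j\}\ge1$. So the optimal total error probability tends to 0. ∎

## IV. Concluding Remarks

For almost every false-alarm rate, the value of the dynamic program in [1] is governed by one constant $\kappa$. It is determined by the point at which the number of strategies equals their gain. To attain it as $\delta\to0$, strategies must eventually contain every finite pattern of rules, and no fixed lookahead suffices. These separations are asymptotic, and they can be numerically small: $\kappa-\kappa_0$ is less than $0.06$.

Several questions remain open. The proof does not identify the exceptional values of $p$, so it does not settle a prescribed value such as $p=1/2$. Is the exponent at most $\kappa$ for every $p$? Can a strategy with exponent close to $\kappa$ be found in time polynomial in the height? Does $\kappa$ have a closed form?
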